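# The Minimax Number of Assets in Out-of-Sample Sparse Portfolio Selection via the Fraction Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many assets are needed to follow a given long-only portfolio with out-of-sample tracking variance $1/a$, when the covariance matrix is unknown and $T$ returns are observed. Let $\sigma$ be the spectrum of the weighted covariance matrix. The minimax number is governed by $M=\max\{P_a(\sigma),a\Delta_T(\sigma)\}$, where $P_a$ is the fraction function and $\Delta_T$ is the variance lying outside the span of the sample. First, we prove that every rule needs $M$ assets, even with short-selling. Second, we give a long-only rule without tuning parameters that needs at most $M+\min\{4M^2/T,M,T\}+16$ assets, up to rounding. This holds for every spectrum, sample size and number of available assets, and for heavy-tailed elliptical returns. The minimax number is therefore asymptotic to $M$ both when $1\ll M\ll T$ and when $M\gg T$. Finally, we show that the remaining factor 2 at $M\approx T$ is attained.

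**Keywords:** Markowitz mean-variance model · Sparse portfolio selection · Short-selling · Fraction function · Minimax risk

**Mathematics Subject Classification:** 91G10 · 62C20 · 90C26

## 1 Introduction

Efficient portfolios in the mean-variance (M-V) model [1] usually hold many assets, and limiting their number makes the model NP-hard [2]. Brodie et al. [3] used an $\ell_1$ penalty instead, but this penalty is constant on long-only portfolios. Cui, Peng, Zhang, Li and Wen [4] replaced it by the fraction function
$$P_a(v)=\sum_i\frac{a|v_i|}{1+a|v_i|},\qquad a>0,$$
and developed thresholding algorithms with and without short-selling. Their goal was good out-of-sample performance with few assets. They tested it by fitting portfolios of 6 to 20 assets to five years of returns. This leaves a basic question: how many assets are needed for a given out-of-sample accuracy, when only $T$ observations are available?

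Earlier results treat parts of this question. Fan, Zhang and Yu [5] bound the estimation error uniformly over portfolios of bounded gross exposure. Their bound has order $\sqrt{\log n/T}$ for $n$ assets.

For a known covariance matrix, the question is an approximate Carathéodory problem [6], or equivalently a kernel quadrature problem. Bach [7] showed that $P_a$ of the spectrum, known there as the degrees of freedom, controls the number of signed weights up to a logarithm. Volume sampling gives further bounds for signed weights [8, 9]. Nonnegative weights were studied in [10], and Neumayer, Schäfer and Ullrich [11] obtained the optimal order for them. These constructions all use the true covariance matrix.

We solve the problem with an unknown covariance matrix (Theorem 1). Let $b$ be the accuracy at which $P_b(\sigma)\approx T$. The number of assets needed is about
$$P_a(\sigma)\quad\text{for }a\ll b,\qquad\qquad Ta/b\quad\text{for }a\gg b,$$
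provided that these numbers are respectively much smaller and much larger than $T$. In the first regime, estimating the covariance matrix, selecting the assets and prohibiting short sales together cost nothing to first order. In the second regime, the tracking variance of $k$ assets decreases only like $1/k$, however fast the spectrum decays. No factor $\log n$ and no condition number appears.

The proof draws on several known ideas. The quantity $\Delta_T$ is the error of the randomized range finder [12]. Approximate ridge-type formulas for the mean of a random projection appear in [13, 14], and we prove a one-sided version without an error term. Averages of subsampled least squares fits are known to imitate ridge regression [15]. Our rounding step adapts the volume sampling potential of [8, 9] to nonnegative weights. Wang and Li [16] proved a sharp covariance bound of the type in Lemma 6 for the case where $H$ is a projection.

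Section 2 states the model and the main theorem. Section 3 establishes the properties of $M$ and the lower bounds. Section 4 gives the algorithms and the upper bound. Section 5 contains consequences, and Section 6 concludes.

## 2 Sparse portfolio selection models

### 2.1 The sparse M-V model

A *portfolio* is a vector $y\in\mathbb R^n$ with $\mathbf 1^\top y=1$. It is *long-only* if $y\ge0$, and it holds $\|y\|_0$ assets. For a mean vector $\mu$ and a covariance matrix $Q$, the sparse M-V model is
$$\min\ y^\top Qy\quad\text{s.t.}\quad \mu^\top y=\beta,\quad \mathbf 1^\top y=1,\quad \|y\|_0\le k,$$
with or without the constraint $y\ge 0$.

We measure the cost of sparsity against a target portfolio $x$ with positive entries. The target may be an index, an efficient portfolio restricted to its support, or an estimate computed from separate data. The *tracking variance* of $y$ is $(y-x)^\top Q(y-x)$.

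### 2.2 The out-of-sample model

A *market* is a pair $(x,Q)$ with $Q\succeq0$, in any dimension $n$. Put
$$D=\operatorname{diag}(x),\quad u=D^{1/2}\mathbf 1,\quad \Pi=I-uu^\top,\quad \Sigma=\Pi D^{1/2}QD^{1/2}\Pi .$$
Thus $\Sigma$ is the covariance matrix of the weighted relative returns $\Pi D^{1/2}r=(\sqrt{x_i}\,(r_i-x^\top r))_i$. For a portfolio $y$, the vector $h=D^{-1/2}(y-x)$ lies in $u^\perp$, and the tracking variance equals $h^\top\Sigma h$.

Every $\Sigma\succeq0$ with $\Sigma u=0$ arises in this way, from
$$Q=D^{-1/2}(\Sigma+uu^\top)D^{-1/2}.\tag{1}$$
For $\sigma_1\ge\dots\ge\sigma_d>0$, let $\mathcal M(\sigma)$ be the class of markets in which $\Sigma$ has rank at most $d$ and its $j$-th largest eigenvalue is at most $\sigma_j$.

The investor knows $x$ but not $Q$, and observes centered returns
$$r_t=s_t\,Q^{1/2}g_t,\qquad t=1,\dots,T.\tag{2}$$
The $g_t$ are independent standard normal vectors. The $s_t$ are arbitrary nonzero random scalars, which may depend on each other and on the $g_t$. The Gaussian case is $s_t=1$. Model (2) also covers multivariate $t$ returns and a common stochastic volatility. In the Gaussian case an unknown mean costs one additional observation.

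A *$k$-asset rule* maps $x$, the returns and auxiliary randomness to a portfolio $Y$ with $\|Y\|_0\le k$. Its *risk* is
$$\mathbb E\,(Y-x)^\top Q(Y-x).$$
The rule is *unbiased* if $\mathbb E[Y\mid r_1,\dots,r_T]=x$.

### 2.3 The minimax number of assets

Let $N=N(\sigma,a,T)$ be the least $k$ for which some $k$-asset rule has risk at most $1/a$ throughout $\mathcal M(\sigma)$ under Gaussian returns. This rule may sell short and may know $\sigma$ and $a$.

For independent standard normal variables $g_{tj}$, define
$$\Delta_T(\sigma)=\mathbb E\min_{c\in\mathbb R^T}\sum_{j=1}^d\sigma_j\Big(g_{0j}-\sum_{t=1}^Tc_tg_{tj}\Big)^2 .$$
This is the mean squared distance of an $N(0,\operatorname{diag}\sigma)$ vector from the span of $T$ independent copies. Both $P_a(\sigma)$ and $\Delta_T(\sigma)$ are nondecreasing in each $\sigma_j$.

**Theorem 1.** *Let $a>0$, $T\ge1$ and $M=\max\{P_a(\sigma),\,a\Delta_T(\sigma)\}$.*

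1. *$N\ge M$.*
2. *Suppose that*
$$k\ \ge\ M+\min\Big\{\frac{4M^2}{T},\,M,\,T\Big\}+16.\tag{3}$$
*Then Algorithm 2 is an unbiased long-only $k$-asset rule with risk at most $1/a$, in every market of $\mathcal M(\sigma)$ and for all returns (2). It uses neither $\sigma$ nor $a$.*
3. *For $T\ge3$, each of the following occurs for some $\sigma$ and $a$:*
   - *$M\le T-1$ and $N\ge2T-3$;*
   - *$M$ is arbitrarily large and $N\ge M+T-2$;*
   - *$M\le2r$ and $N\ge2r+r^2/T$, for any given integer $1\le r\le(T-1)/2$.*

Consequently $N/M\to1$ when $M\to\infty$ and $M/T$ tends to $0$ or to $\infty$, uniformly in $\sigma$. By part 3, the terms $M$ and $T$ in the minimum have optimal coefficients, and the term $M^2/T$ has optimal order. Corollary 1 below expresses $\Delta_T$ through the fraction function.

## 3 Properties of the minimax number

### 3.1 The fraction function of a spectrum

Let $e_k$ be the $k$-th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$. For $\nu\ge0$ put $\phi_k(\nu)=e_k(\nu)/e_{k-1}(\nu)$, with $\phi_k(\nu)=0$ if $e_k(\nu)=0$. We apply $e_k$, $\phi_k$ and $P_a$ to matrices through their eigenvalues.

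**Lemma 1.** *Let $\nu\ge0$.*

1. *$\phi_k$ is nondecreasing in each variable, and $\phi_{k+1}(\nu,t)\le\phi_k(\nu)$ for $t\ge0$.*
2. *$\phi_k(\nu)\le\frac1{k-r}\sum_{j>r}\nu_j$ for $0\le r<k$.*
3. *If $\phi=\phi_k(\nu)>0$, then $P_{1/\phi}(\nu)\ge k-1$. Hence $P_b(\nu)\le k-1$ implies $\phi_k(\nu)\le1/b$.*

*Proof.* Write $e_l=e_l(\nu)$. If $e_{k-1}=0$, then $\phi_k(\nu,t)=0$ for all $t$. Otherwise
$$\phi_k(\nu,t)=\frac{e_k+te_{k-1}}{e_{k-1}+te_{k-2}}.$$
This is nondecreasing in $t$ by Newton's inequality $e_{k-1}^2\ge e_ke_{k-2}$, and for $k\ge2$ its limit is $\phi_{k-1}(\nu)$. Part 1 follows. For part 2, apply part 1 $r$ times and use $le_l\le e_1e_{l-1}$.

For part 3 we may assume $k\ge2$. Let $\nu^{(j)}$ omit the $j$-th entry. Euler's identity and part 1 give
$$k-1=\sum_j\frac{\nu_je_{k-2}(\nu^{(j)})}{e_{k-1}(\nu)}=\sum_j\frac{\nu_j}{\nu_j+\phi_{k-1}(\nu^{(j)})}\le\sum_j\frac{\nu_j}{\nu_j+\phi}.$$
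The last assertion holds because $P_b(\nu)$ is strictly increasing in $b$ for $\nu\neq0$. ∎

For $\Lambda\succeq0$ and symmetric $H$, completing the square gives
$$L_\Lambda(H):=\|H\|_F^2+\operatorname{tr}\Lambda(I-H)^2=P_1(\Lambda)+\|H-H_\Lambda\|_\Lambda^2,\tag{4}$$
where $H_\Lambda=\Lambda(I+\Lambda)^{-1}$ and $\|A\|_\Lambda^2=\operatorname{tr}A^\top(I+\Lambda)A$.

### 3.2 The span of a Gaussian sample

**Lemma 2.** *Let $m\ge3$, let $w_1,\dots,w_m>0$, and let $g\sim N(0,I_m)$. Then*
$$\mathbb E\,\frac1{\sum_iw_ig_i^2}\le\frac{e_2(w)}{3e_3(w)}.$$

*Proof.* Expanding in monomial symmetric polynomials $\mathsf m_\lambda$ gives
$$e_1e_2e_3+8e_2e_4-9e_3^2=(\mathsf m_{321}-6\mathsf m_{222})+(3\mathsf m_{3111}-2\mathsf m_{2211}).\tag{5}$$
Both brackets are nonnegative at nonnegative arguments, by Muirhead's inequality applied to each triple and each quadruple of variables.

Let $p(s)=\prod_i(1+sw_i)$. Since $1/X=\frac12\int_0^\infty e^{-sX/2}ds$, the expectation equals $\frac12\int_0^\infty p^{-1/2}ds$. Put $F=p^{-1/2}p''/p'''\geq0$. We have $p^{(l)}/p=l!\,e_l$, where $e_l$ is evaluated at $(w_i/(1+sw_i))_i$. Hence, by (5),
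$$-p^{1/2}F'=\frac{e_1e_2e_3+8e_2e_4}{6e_3^2}-1\ge\frac12 .$$
Integration bounds the expectation by $F(0)=e_2(w)/(3e_3(w))$. ∎

**Lemma 3.** *Let $d>m\ge3$ and $\kappa=\Delta_{m-1}(\sigma)/(m-2)$. Let $J$ be the orthogonal projection onto the span of $m$ independent $N(0,\operatorname{diag}\sigma)$ vectors. Then $\mathbb EJ=\operatorname{diag}(p_1,\dots,p_d)$ with $\sum_jp_j=m$, and*
$$p_j\ge\frac{\sigma_j}{\sigma_j+\kappa},\qquad \kappa\le\phi_{m-2}(\sigma).$$

*Proof.* Arrange the vectors as the columns of a matrix with rows $\sqrt{\sigma_j}z_j^\top$, where the $z_j\sim N(0,I_m)$ are independent. Their Gram matrix is $K=\sum_j\sigma_jz_jz_j^\top$.

The squared distance of the first column from the span of the others is $1/(K^{-1})_{11}$. The law of $K$ is rotation invariant, and $\mathbb E\|g\|^{-2}=1/(m-2)$ for an independent $g\sim N(0,I_m)$. Therefore
$$\kappa=\mathbb E\,\frac1{g^\top K^{-1}g}.$$

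Sign changes of the rows show that $\mathbb EJ$ is diagonal, and its trace is $m$. Let $K_j=K-\sigma_jz_jz_j^\top$. The Sherman–Morrison formula gives
$$J_{jj}=\frac{\sigma_j}{\sigma_j+1/(z_j^\top K_j^{-1}z_j)}.$$
Since $K_j\preceq K$ and $K_j$ is independent of $z_j$, the random term in the denominator has mean at most $\kappa$. Jensen's inequality gives the bound on $p_j$.

Put $l=m-2$. Lemma 2, applied to the eigenvalues of $K^{-1}$, gives $\kappa\le\frac13\mathbb E\phi_l(K)$. It remains to prove $\mathbb E\phi_l(K)\le3\phi_l(\sigma)$.

For an index set $I$, let $S_I=(\sqrt{\sigma_i\sigma_j}\,z_i^\top z_j)_{i,j\in I}$. This is a Wishart matrix with $m$ degrees of freedom. We have $e_l(K)=\sum_{|I|=l}\det S_I$, and hence
$$\mathbb Ee_l(K)=m(m-1)\cdots(m-l+1)\,e_l(\sigma).$$
The same formulas hold with $l-1$ in place of $l$.

Fix $|I|=l-1$. The matrix $\sum_{i\in I}\sigma_iz_iz_i^\top$ has the same nonzero eigenvalues as $S_I$. The rest of $K$ is independent of it and rotation invariant. By Lemma 1, $\mathbb E[\phi_l(K)\mid z_i,\ i\in I]$ is therefore a function of $S_I$ that is nondecreasing in the semidefinite order.

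Multiplying the Wishart density by $\det S_I$ and normalizing raises the degrees of freedom to $m+2$. This amounts to adding an independent positive semidefinite matrix to $S_I$. Thus
$$\mathbb E[\phi_l(K)\det S_I]\ge\mathbb E\phi_l(K)\;\mathbb E\det S_I .$$
Summing over $I$ gives $\mathbb E\phi_l(K)\le\mathbb Ee_l(K)/\mathbb Ee_{l-1}(K)=3\phi_l(\sigma)$. ∎

**Corollary 1.** *Let $T\ge2$ and $d\ge T+2$. Then $\Delta_T(\sigma)\le(T-1)\phi_{T-1}(\sigma)$, and*
$$\Delta_T(\sigma)=\frac{T-1}{b}\quad\text{for a number } b \text{ with}\quad T-2\le P_b(\sigma)\le T+1 .$$

*Proof.* Apply Lemma 3 with $m=T+1$ and $b=1/\kappa$. Summing the bounds on $p_j$ gives $P_b(\sigma)\le T+1$. The bound on $\kappa$ and Lemma 1(3) give $P_b(\sigma)\ge T-2$. ∎

The ratio $P_a(\sigma)/a$ decreases in $a$. So, up to a factor $1+O(1/T)$, the number $M$ equals $P_a(\sigma)$ for $a\le b$ and $Ta/b$ for $a\ge b$.

### 3.3 Lower bounds

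**Theorem 2.** *$N\ge P_a(\sigma)$ and $N\ge a\Delta_T(\sigma)$.*

*Proof.* The first bound holds even when $Q$ is known. We use a diagonal rescaling of the locally positive semidefinite matrices of [17]. Put
$$n=d,\qquad p=P_a(\sigma),\qquad q=(\sqrt{\sigma_j})_j,\qquad A=\operatorname{diag}(\sigma)-qq^\top/p .$$
The positive vector $w_j=q_j/(\sigma_j+1/a)$ satisfies $q^\top w=p$, and so $Aw=-w/a$. The other $d-1$ eigenvalues of $A$ are positive, and the $j$-th largest is at most $\sigma_j$.

Let $u=w/\|w\|$, $x_j=u_j^2$ and $\Sigma=A+uu^\top/a$. Then (1) defines a market in $\mathcal M(\sigma)$. If a portfolio $y$ has at most $k<p$ assets, then $v=D^{-1/2}y$ satisfies $u^\top v=1$. By Cauchy–Schwarz on its support,
$$h^\top\Sigma h=\frac1a+v^\top Av\ge\frac1a+\Big(1-\frac kp\Big)\sum_j\sigma_jv_j^2>\frac1a .$$

For the second bound assume $d>T$, since otherwise $\Delta_T=0$. Take $n>\sum_j\sigma_j/\sigma_d$ and $x=\mathbf 1/n$. Let $\Sigma=U\Lambda U^\top$, where $\Lambda=\operatorname{diag}\sigma$ and $U:\mathbb R^d\to u^\perp$ is a uniformly random isometry. In the market (1), the data can be generated as
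$$D^{1/2}r_t=U\Lambda^{1/2}\zeta_t+\zeta_t'u$$
with independent standard normal $\zeta_t$ and $\zeta'_t$.

Let $J$ project onto the span of the vectors $\Lambda^{1/2}\zeta_t$. Reveal $UJ$ and all $\zeta_t,\zeta'_t$ to the investor. These determine the data. Let $\Pi_0$ project onto the orthogonal complement of the range of $UJ$ in $u^\perp$.

Conditionally, $U(I-J)$ is a uniform isometry from the range of $I-J$ into the range of $\Pi_0$, and it has mean zero. The conditional mean of $\Sigma$ is therefore
$$UJ\Lambda JU^\top+\frac{\operatorname{tr}\Lambda(I-J)}{n-1-T}\,\Pi_0\ \succeq\ \frac{\operatorname{tr}\Lambda(I-J)}n\,\Pi .$$
Here we used $J\Lambda J\succeq\sigma_dJ$ and the choice of $n$.

Every portfolio with at most $k$ assets has $\|h\|^2=n\|y\|^2-1\ge n/k-1$. Also $\mathbb E\operatorname{tr}\Lambda(I-J)=\Delta_T$. So the risk averaged over $U$ is at least $\Delta_T(1/k-1/n)$. Letting $n\to\infty$ shows that risk at most $1/a$ requires $k\ge a\Delta_T$. ∎

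This proves Theorem 1(1).

### 3.4 The two costs can add up

**Theorem 3.** *Let $1\le r\le T-2$ be an integer, let $a>0$, and put $\varrho=(T-1)/(T-r-1)$. There is a spectrum $\sigma$ with*
$$P_a(\sigma)\le r+a,\qquad\Delta_T(\sigma)\le\varrho,\qquad N\ge r+a\varrho .$$

*Proof.* The spectrum will have $r$ entries equal to a large number $L'$, followed by $d'\geq T+2$ entries equal to $1/d'$. The first inequality is immediate. The second follows from Corollary 1 and Lemma 1(2).

Let $k$ be the largest integer strictly below $r+a\varrho$. Consider $r$ factor assets with returns $Lf_1,\dots,Lf_r$ and $d'$ stocks with returns $\theta_i^\top f+\varepsilon_i$. All $f_j$ and $\varepsilon_i$ are independent standard normal variables. The target gives weight $\epsilon<1/r$ to each factor asset and $(1-r\epsilon)/d'$ to each stock. By Weyl's inequality, this market belongs to $\mathcal M(\sigma)$ whenever $\|\Sigma\|\le L'$.

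Give the loadings $\theta_i$ independent $N(0,\tau I_r)$ priors. The factor values $f^{(t)}$ are observed, so the posteriors are independent, with means $\hat\theta_i$ and common covariance
$$\Omega=\Big(\sum_tf^{(t)}f^{(t)\top}+I/\tau\Big)^{-1}.$$
None of these quantities depends on $L$. Split $y-x=(w',w'')$ into its factor and stock parts. The posterior tracking variance is
$$(1+\operatorname{tr}\Omega)\|w''\|^2+\Big\|Lw'+\sum_iw_i''\hat\theta_i\Big\|^2.\tag{6}$$

Suppose that (6) stays bounded along a sequence of $k$-asset portfolios with $L\to\infty$. Then $w''$ is bounded and $w'\to0$. Eventually all $r$ factor assets are held, and at most $k-r$ stocks carry a total weight tending to $1-r\epsilon$. This is impossible for $k\le r$, in which case the Bayes risk tends to infinity. For $k>r$, Cauchy–Schwarz and Fatou's lemma show that the lower limit of the Bayes risk is at least
$$(1+\mathbb E\operatorname{tr}\Omega)\,(1-r\epsilon)^2\Big(\frac1{k-r}-\frac1{d'}\Big).$$
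As $\tau\to\infty$, the inverse Wishart mean gives $1+\mathbb E\operatorname{tr}\Omega\to1+r/(T-r-1)=\varrho$. Since $\varrho/(k-r)>1/a$, we can fix $\epsilon,d',\tau,L$ so that the Bayes risk exceeds $1/a$.

Finally, as $L'\to\infty$, the matrices $\mathbb E[\Sigma\,1_{\{\|\Sigma\|\le L'\}}\mid\text{data}]$ increase to $\mathbb E[\Sigma\mid\text{data}]$, which is positive definite on $u^\perp$. The minima of the corresponding quadratic forms over $k$-asset portfolios therefore increase to the untruncated minimum. By monotone convergence, for large $L'$ every $k$-asset rule has risk above $1/a$ in some market with $\|\Sigma\|\le L'$. ∎

Theorem 1(3) follows from three choices of $(r,a)$, namely $(T-2,1)$, $(T-2,a)$ with $a$ large, and $(r,r)$. In the second case $M\to\infty$ by Theorem 1(2), which is proved independently below.

## 4 Algorithms attaining the minimax number

### 4.1 Rounding without short-selling

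We first turn a symmetric matrix $H$ into a random sparse long-only portfolio. This step uses no statistical assumption.

Fix an $n\times n$ matrix $G\succ0$, a vector $c$, and $1\le k<n$. For $\gamma\in[0,1]^n$ whose support $S$ has at least $k$ elements, define
$$V_\gamma=\frac{\sum_{|I|=k}\gamma^I\det(G_I)\,G_I^{-1}}{\sum_{|I|=k}\gamma^I\det G_I},\qquad f_\gamma(v)=v^\top V_\gamma^{-1}v-2c^\top v\quad(v\in\mathbb R^S).$$
Here $\gamma^I=\prod_{i\in I}\gamma_i$, the inverses of the principal submatrices $G_I$ are padded with zeros, and $V_\gamma$ is inverted on $\mathbb R^S$. If $|S|=k$, then $V_\gamma^{-1}=G_S$. With $\Gamma=\operatorname{diag}\gamma$, the matrix determinant lemma gives
$$e_k\big(\Gamma(G-zz^\top)\big)=e_k(\Gamma G)\,(1-z^\top V_\gamma z)\qquad(z\in\mathbb R^n).\tag{7}$$

**Lemma 4.** *Let $|S|>k$ and $j\in S$, and obtain $\gamma'$ from $\gamma$ by setting $\gamma_j=0$. Then $f_{\gamma'}(v)\le f_\gamma(v)$ for all $v\in\mathbb R^{S\setminus\{j\}}$.*

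*Proof.* Restrict to $S$ and replace $G$ by $\Gamma^{1/2}G\Gamma^{1/2}$. We may then assume that $\gamma=\mathbf 1$, that $j$ is the last index, and that $G=\begin{pmatrix}G'&q\\q^\top&*\end{pmatrix}$. Write $V=V_\gamma$ and $V'=V_{\gamma'}$.

It suffices to extend each $z'\ne0$ to a vector $z=(z',z_j)$ with $z^\top Vz\le z'^\top V'z'$. Indeed, the choice $z'=V'^{-1}v$ then gives
$$v^\top V^{-1}v\ge2z^\top v-z^\top Vz\ge v^\top V'^{-1}v .$$

Normalize $z'^\top V'z'=1$. By (7), the matrix $A'=G'-z'z'^\top$ has $e_k(A')=0$. As a rank-one perturbation of $G'\succ0$, it therefore has exactly one nonpositive eigenvalue $-\tau$. Let $w$ be a unit eigenvector for it, and let $\nu'$ list the other eigenvalues. The equation $e_k(A')=0$ says that $\tau=\phi_k(\nu')$.

Since $(z'^\top w)^2=w^\top G'w+\tau>0$, we may put $z_j=q^\top w/z'^\top w$. Then $(w,0)$ is an eigenvector of $A=G-zz^\top$ with eigenvalue $-\tau$. The other eigenvalues $\nu$ of $A$ are positive, and by Cauchy interlacing they dominate $(\nu',0)$. Thus $\phi_k(\nu)\ge\tau$, which means $e_k(A)\ge0$. By (7), $z^\top Vz\le1$. ∎

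> **Algorithm 1 (long-only rounding).** Start from $\gamma=\mathbf 1$ and repeat the following pass.
>
> 1. Compute the minimizer $v$ of $f_\gamma$ over $\mathbb R_+^S$. If $|S|=k$, return $v$.
> 2. If $v_j=0$ for some $j\in S$, set one such $\gamma_j$ to $0$ and start a new pass.
> 3. Otherwise choose $i\in S$ and $t\in\{0,1\}$ such that setting $\gamma_i=t$ does not decrease $c^\top V_\gamma c$. If a coordinate lies in $(0,1)$, use it as $i$. If none does, use $t=0$. Move $\gamma_i$ towards $t$, and stop at $t$ or when a coordinate of $V_\gamma c$ in $S$ first vanishes.

**Lemma 5.** *Algorithm 1 stops within $3n$ passes, and it runs in polynomial time on rational input. Its output satisfies*
$$v\ge0,\qquad\|v\|_0\le k,\qquad v^\top Gv-2c^\top v\le\min_{z\ge0}f_{\mathbf 1}(z).$$

*Proof.* The function $c^\top V_\gamma c$ is a ratio of affine functions of $\gamma_i$, so it is monotone in $\gamma_i$. Each $k$-subset of $S$ omits exactly $|S|-k$ indices. Hence $V_\gamma$ is a convex combination of the matrices obtained by setting one coordinate in $S$ to zero. These two facts show that the choice in Step 3 exists.

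Step 2 does not increase the minimum of $f_\gamma$, by Lemma 4. At the start of Step 3 the minimizer is positive on $S$, so it equals $V_\gamma c$. Throughout the move, $V_\gamma c$ remains nonnegative, and the minimum $-c^\top V_\gamma c$ does not increase. This proves the inequality.

After Step 3, either $S$ has shrunk, or the next pass uses Step 2, or no fractional coordinate remains. So $S$ shrinks at least once in every three passes.

At most one coordinate is ever fractional. Its value solves a linear equation determined by the input and a support set, so its bit length is polynomial. By (7), $V_\gamma$ can be computed from characteristic polynomials. Step 1 is a convex quadratic program. ∎

**Lemma 6.** *Let $H$ be a symmetric operator on $u^\perp$ with $\|H\|_F^2<k-1$. There is a random long-only portfolio $Y$ with at most $k$ assets such that $h=D^{-1/2}(Y-x)$ satisfies*
$$\mathbb Eh=0,\qquad\mathbb E\,hh^\top\preceq C:=\frac{(I-H)^2}{k-1-\|H\|_F^2}\quad\text{on }u^\perp .$$

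*Proof.* For $k\ge n$ take $Y=x$. Otherwise let $\mathcal H$ be the compact set of vectors $h$ arising from long-only portfolios with at most $k$ assets. We claim that for every $W\succeq0$ on $u^\perp$ and every $\ell\in u^\perp$,
$$\min_{h\in\mathcal H}\,(h^\top Wh+2\ell^\top h)\le\operatorname{tr}CW.\tag{8}$$

By continuity we may assume $W\succ0$ on $u^\perp$. Put $\phi=\phi_k(W)>0$, and run Algorithm 1 with
$$G=W+\eta uu^\top,\qquad c=u-\ell/\eta,\qquad\eta>0 .$$
The reflection $I-2uu^\top$ commutes with $G$, so by (7) it commutes with $V_{\mathbf 1}$. Thus $u$ is an eigenvector of $V_{\mathbf 1}$. Taking $z=u$ in (7) shows that its eigenvalue is $1/(\eta+\phi)$. Hence $\min_{t\ge0}f_{\mathbf 1}(tu)=-1/(\eta+\phi)$.

By Lemma 5, the output is nonzero and satisfies $v^\top Gv\le(\eta+\phi)(c^\top v)^2$. Rescale it so that $u^\top v=1$. Then $h=v-u\in\mathcal H$ and
$$h^\top Wh+\eta\le(\eta+\phi)(1-\ell^\top h/\eta)^2=\eta+\phi-2\ell^\top h+O(1/\eta).$$
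Letting $\eta\to\infty$ bounds the left side of (8) by $\phi$. By Lemma 1(3) and (4),
$$k-1\le P_{1/\phi}(W)\le\|H\|_F^2+\phi^{-1}\operatorname{tr}W(I-H)^2 .$$
So $\phi\le\operatorname{tr}CW$, which proves (8).

Consider the compact convex set $\mathcal K=\operatorname{conv}\{(h,hh^\top):h\in\mathcal H\}$ and the closed convex set $\mathcal L=\{(0,Z):Z\preceq C\}$. If they were disjoint, some linear functional $(2\ell,W)$ would have its minimum over $\mathcal K$ above its supremum over $\mathcal L$. This supremum is finite only if $W\succeq0$, and it then equals $\operatorname{tr}CW$. That contradicts (8). Any point of $\mathcal K\cap\mathcal L$ gives the required law. ∎

The conditions on a law with a bounded number of atoms are semialgebraic, so the law can be chosen measurably in $H$.

**Remark 1 (computation).** The law can be approximated by Blackwell's averaging argument [18]. Use the coordinates $y-x$, in which $\mathcal K$ has diameter $O(1)$. Let $p_j$ be the average of the first $j$ generated points, let $\pi_j$ be its projection onto $\mathcal L$, and let $d_j=\|p_j-\pi_j\|$.

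By (8), Algorithm 1 supplies a point $p$ with $\langle p-\pi_j,p_j-\pi_j\rangle\le0$, up to an arbitrarily small error. Then $(j+1)^2d_{j+1}^2\le j^2d_j^2+O(1)$. So $O(\epsilon^{-2})$ calls give both moment conditions to accuracy $\epsilon$. This increases the risk bounds below by at most $\epsilon\operatorname{tr}Q$.

### 4.2 The averaged projection algorithm

By (4), the best matrix $H$ at accuracy $1/a$ would be $a\Sigma(I+a\Sigma)^{-1}$. Lemma 3 suggests estimating it by averaging projections onto blocks of the sample. Put
$$\omega(t)=\min\{4t^2/T,\ t\}\qquad(t\ge0).$$
This function is increasing and 2-Lipschitz.

> **Algorithm 2 (averaged projections).** The input is $x$, the returns $r_1,\dots,r_T$, and $k\ge6$.
>
> 1. Let $m$ be the largest integer in $[1,T]$ with $m+\omega(m)+4\le k$. Put $B=\lfloor T/m\rfloor$ if $T\ge4m$, and $B=1$ otherwise.
> 2. Form $B$ disjoint blocks of $m$ observations. Let $J_i$ be the orthogonal projection onto the span of the vectors $\Pi D^{1/2}r_t$ in block $i$.
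> 3. Put $H=\frac1B\sum_iJ_i$, and draw $Y$ as in Lemma 6.

Since $\|H\|_F^2\le m<k-1$, Step 3 is well defined. The rule is unbiased and long-only, and it never holds more than $k$ assets.

**Theorem 4.** *Run Steps 2 and 3 with any positive integers $m,B,k$ such that $mB\le T$ and $k\ge m+2$. In every market of $\mathcal M(\sigma)$ the following hold.*

1. *If $B=1$, the risk is at most $\Delta_m(\sigma)/(k-1-m)$.*
2. *Suppose that $m\ge P_a(\sigma)+3$. The risk is at most $1/a$ if $B=1$ and $k\ge2m+1$. It is also at most $1/a$ if $k\ge m+3m/B+3$.*

*Proof.* The spans do not depend on the scalars $s_t$, so we may assume Gaussian returns. By Lemma 6, the risk is at most
$$\mathbb E\big[\psi\operatorname{tr}\Sigma(I-H)^2\big],\qquad\psi=\frac1{k-1-\|H\|_F^2}.\tag{9}$$
If $\operatorname{rank}\Sigma\le m$, every $J_i$ almost surely projects onto the range of $\Sigma$, and (9) vanishes. Assume that $\operatorname{rank}\Sigma>m$, so that every $J_i$ has rank $m$. By monotonicity we may take $\sigma$ to be the nonzero spectrum of $\Sigma$, and we work on its range.

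For $B=1$ we have $\psi=1/(k-1-m)$ and $\mathbb E\operatorname{tr}\Sigma(I-J_1)=\Delta_m$. This proves part 1.

For part 2, note that $m\geq4$, and choose $b\ge a$ with $P_b(\sigma)=m-3$. Put $\Lambda=b\Sigma$, with eigenvalues $\lambda_j$, and let $\bar J=\mathbb EJ_i=\operatorname{diag}(p_j)$. Lemmas 1(3) and 3 give
$$\lambda_j(1-p_j)\le p_j.\tag{10}$$
Summing yields $b\Delta_m\le m$, which settles the case $B=1$, $k\ge2m+1$.

Now put $q=m/B$ and $\delta=k-1-m$, and assume $\delta\ge3q+2$. Note that $\psi\le1/\delta$. By the definition of $L_\Lambda$, the quantity (9) multiplied by $b$ equals $1+\mathbb E[\psi(L_\Lambda(H)-m-\delta)]$. It is therefore enough to prove
$$\mathbb E\big[\psi\,(L_\Lambda(H)-m)\big]\le\delta\,\mathbb E\psi.\tag{11}$$

Let $\xi_i=J_i-\bar J$. From (10) and $J_i^2=J_i$,
$$L_\Lambda(\bar J)=\sum_j\big(p_j^2+\lambda_j(1-p_j)^2\big)\le m,\qquad\mathbb E\|\xi_i\|_\Lambda^2=\sum_j(1+\lambda_j)p_j(1-p_j)\le m .$$
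Since $P_1(\Lambda)=m-3$, identity (4) gives $\|\bar J-H_\Lambda\|_\Lambda^2\le3$. Expanding (4) around $\bar J$, we obtain
$$L_\Lambda(H)-m\le\frac1{B^2}\sum_i\|\xi_i\|_\Lambda^2+Z,$$
where
$$Z=\frac2B\sum_i\langle\bar J-H_\Lambda,\xi_i\rangle_\Lambda+\frac2{B^2}\sum_{i<i'}\langle\xi_i,\xi_{i'}\rangle_\Lambda .$$
The summands of $Z$ are centered and mutually uncorrelated. Hence
$$\mathbb EZ=0,\qquad\mathbb EZ^2\le12q+2q^2.\tag{12}$$

It remains to control the dependence on $\psi$. We have
$$\|H\|_F^2=q+\frac2{B^2}\sum_{i<i'}\operatorname{tr}J_iJ_{i'} .$$
Replacing one observation changes one projection by $ww^\top-w'w'^\top$, with unit vectors $w$ and $w'$. So it changes $1/\psi$ by at most $2/B$. Replacing a whole block changes $1/\psi$ by at most $2q$.

Let $\psi'$ be computed with block $i$ replaced by an independent copy. Then $\psi\le(1+2q/\delta)\psi'$, and $\psi'$ is independent of $\xi_i$. Therefore
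$$\frac1{B^2}\sum_i\mathbb E\big[\psi\|\xi_i\|_\Lambda^2\big]\le q\Big(1+\frac{2q}\delta\Big)\mathbb E\psi\le\frac{5q}3\,\mathbb E\psi.\tag{13}$$

The Efron–Stein inequality [19, Theorem 3.1] states that $\operatorname{Var}\psi\le\frac12\sum_t\mathbb E(\psi-\psi^{(t)})^2$, where $\psi^{(t)}$ uses an independent copy of observation $t$. There are $mB$ terms, and $|\psi-\psi^{(t)}|\le2\psi/(B\delta)$. So $\operatorname{Var}\psi\le2q\delta^{-2}\,\mathbb E\psi^2$, and hence
$$\operatorname{Var}\psi\le\frac{2q}{\delta^2-2q}(\mathbb E\psi)^2\le\frac2{9q}(\mathbb E\psi)^2 .$$
By (12) and Cauchy–Schwarz,
$$\mathbb E[\psi Z]\le\tfrac23\sqrt{6+q}\;\mathbb E\psi\le\big(2+\tfrac23q\big)\mathbb E\psi.\tag{14}$$
The right sides of (13) and (14) add up to $(2+7q/3)\,\mathbb E\psi\le\delta\,\mathbb E\psi$. This proves (11). ∎

*Proof of Theorem 1(2).* Condition (3) reads $k\ge M+\min\{\omega(M),T\}+16$.

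Suppose first that $k\ge2T+4$. Algorithm 2 then takes $m=T$ and $B=1$. We have $k-1-T\ge M$: this follows from $k\ge2T+4$ if $M\le T$, and from (3) if $M>T$. By Theorem 4(1), the risk is at most $\Delta_T/M\le1/a$.

Suppose next that $k<2T+4$. Then (3) forces $M<T$, so $k\ge M+\omega(M)+16$. The integer $m_0=\lceil M\rceil+3$ satisfies
$$m_0+\omega(m_0)+4\le(M+4)+(\omega(M)+8)+4\le k<2T+4 .$$
Thus $m_0<T$, and the algorithm chooses $m\ge m_0\ge P_a(\sigma)+3$.

If $T<4m$, then $B=1$ and $k\ge2m+4$. If $T\ge4m$, then $B\ge3T/(4m)$, so $3m/B\le\omega(m)$ and $k\ge m+3m/B+3$. In both cases Theorem 4(2) applies. ∎

## 5 Consequences and examples

**The M-V objective.** Algorithm 2 is unbiased. Under (3) it therefore satisfies, for every mean vector $\mu$,
$$\mathbb E\,\mu^\top Y=\mu^\top x,\qquad\mathbb E\,Y^\top QY\le x^\top Qx+\frac1a .$$
Conversely, the markets in Theorem 2 have the form (1), so $Qx=\mathbf 1$. In these markets $x$ has minimum variance, and $y^\top Qy-x^\top Qx$ equals the tracking variance for every portfolio $y$. Thus $M$ assets are also necessary for excess variance $1/a$, even if the investor is told a minimum-variance portfolio.

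**An exact return constraint.** If $\mu$ is given, one more asset ensures $\mu^\top Y=\mu^\top x$ almost surely. This is automatic if $\Pi D^{1/2}\mu=0$. Otherwise let $w$ be the unit vector in that direction. Compute $H'$ from the observations projected onto $w^\perp$, and apply Lemma 6 to $H=H'+ww^\top$ with $k+1$ assets. Then $Cw=0$, and the risk bound is (9) for a compression of $\Sigma$. The spectrum of this compression is still dominated by $\sigma$.

**Power-law spectra.** Theorem 1(1, 2) and Corollary 1 extend to summable infinite spectra, by truncation and monotone convergence. Let $\sigma_j=j^{-\alpha}$ with $\alpha>1$, and put $c_\alpha=(\pi/\alpha)/\sin(\pi/\alpha)$. Comparison with an integral gives $P_a(\sigma)\sim c_\alpha a^{1/\alpha}$. Corollary 1 then gives $\Delta_T\sim c_\alpha^\alpha T^{1-\alpha}$. As $a,T\to\infty$,
$$N\sim\begin{cases}c_\alpha\,a^{1/\alpha},&a/T^\alpha\to0,\\[2pt] c_\alpha^\alpha\,a\,T^{1-\alpha},&a/T^\alpha\to\infty.\end{cases}$$
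The same asymptotics hold without short-selling. The best guaranteed tracking variance decreases like $k^{-\alpha}$ until the number of assets reaches the number of observations, and like $T^{1-\alpha}/k$ afterwards.

## 6 Conclusions

The fraction function, used in [4] as a penalty on portfolio weights, determines the minimax number of assets when it is evaluated at the covariance spectrum. With $T$ observations this number lies between $M$ and $2M+17$. It is asymptotic to $M$ away from the transition $M\approx T$, and the factor 2 at the transition cannot be reduced. One long-only rule attains the upper bound for all spectra and all returns of the form (2).

These are worst-case statements over markets with a given spectral bound. A particular market may admit a sparser portfolio, and the error of estimating the target $x$ is a separate cost. Determining the exact value of $N/M$ for a given spectrum, when $M/T$ tends to a positive constant, remains open.
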